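# The Exact Price of Control Barrier Function Layers in Large Dilute Swarms: A Logarithmic Information Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best cost attainable through a collision-avoidance control barrier function (CBF) layer as the number of agents $N$ grows. The agents are integrator chains of any order in $\mathbb R^d$, $d\ge2$, moving among smooth obstacles. They start at rest, spread through a bounded region, occupy a vanishing fraction of its volume, and have independent random targets. For a layer with linear gain $\alpha_N\to\infty$, we prove that the limiting optimal cost per agent is that of a *single* agent who is not told its target until time
$$\tau=\lim_{N\to\infty}\frac{2\log N}{d(d-1)\,\alpha_N},$$
whenever this limit exists. At a fixed gain, no filtered policy asymptotically beats one that ignores the individual targets, even for point agents. A gain growing faster than $\log N$ removes the loss entirely. The lower bound is topological. The matching upper bound is a multiscale sorting maneuver, which needs no communication when the starts are well separated.

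## 1 Introduction

We study safe optimal control of $N$ agents with positions $z_i\in\mathbb R^d$ and individual tasks $y_i$:

$$
\begin{aligned}
\min_{u}\quad&\frac1N\sum_{i=1}^N J(z_i,y_i),\qquad J(\gamma,y):=\frac12\int_0^T|\gamma^{(q)}|^2dt+\Phi(\gamma,y),\\
\text{s.t.}\quad&z_i^{(q)}=u_i,\qquad z_i\text{ starts at rest from }x_i,\\
&h_{ij}:=|z_i-z_j|^2-r_N^2\ge0\quad(i\ne j),\qquad h_o(z_i)\ge0.
\end{aligned}\tag{1}
$$

Here $q=1$ and $q=2$ give single and double integrators, $r_N\ge0$ is the agent diameter, and the functions $h_o$ describe obstacles. The term $\Phi$ collects state and terminal costs. A typical choice is $\Phi=\frac\omega2|\gamma(T)-y|^2$.

Li et al. (2026) train neural feedback controllers for such systems through a CBF safety filter, reaching 100 agents and 1200 states. Their approach rests on the premise that a policy trained with the filter in the loop can adapt to it. The constraints in their experiments are between agents and obstacles, so the underlying problems separate across agents. The constraints $h_{ij}\ge0$ are what couple a swarm. This raises a question that comes before any choice of network or optimizer: *how well can a policy perform through a pairwise CBF layer as the dimension grows?*

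A first guess is discouraging. Neighbors are about $N^{-1/d}$ apart, so letting them approach each other at unit speed requires a gain of order $N^{1/d}$. We show that the true threshold is exponentially smaller, and we compute the optimal cost across it.

### 1.1 Our Contributions

Mean-field CBFs (Wu Fung and Nurbekyan 2024; Nurbekyan and Wu Fung 2026) handle large swarms by replacing pairwise constraints with constraints on a density. The closest result to ours is that of Spieser, Dimarogonas and Frazzoli (2010), who obtain a transfer time of order $\log N$ in a related conflict model. Appendix A discusses earlier work further. Under the assumptions of Section 3.1, we prove the following.

1. **An exact many-agent limit.** For diverging gains, the safety layer acts as an information delay of length $2\log N/(d(d-1)\alpha_N)$. The constant does not depend on the order of the dynamics, the costs, the obstacles or the agent diameter.

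2. **A lower bound for every policy.** Before that time, almost all agents move with their initial neighbors. For quadratic costs and nondeterministic targets, the layer is therefore asymptotically lossless if and only if $\alpha_N/\log N\to\infty$.

3. **A matching controller built from single-agent problems.** The limit is attained to any accuracy by adding a small sorting maneuver to finitely many single-agent plans. For well-separated starts, each agent uses only the time, its own position and its own task.

## 2 Background

### 2.1 Control Barrier Functions

With linear class-$\mathcal K$ functions of gain $\alpha=\alpha_N>0$, the high-order CBF condition (Ames et al. 2019; Xiao and Belta 2022) is

$$\mathcal Lh\ge0\ \text{ for a.e. }t,\qquad \mathcal L:=\Big(\frac d{dt}+\alpha\Big)^q.\tag{2}$$

It is affine in $u$. The safety layer projects a nominal control onto the set where (2) holds for all barriers.

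**Definition 1 (Admissible motion).** Paths $z_i\in H^q([0,T];\mathbb R^d)$, with $z_i(0)=x_i$ and $z_i^{(k)}(0)=0$ for $1\le k<q$, are *admissible* if (2) holds for every $h_{ij}$ and every $h_o(z_i)$.

For safe starts, $(\frac d{dt}+\alpha)^kh$ equals $\alpha^kh\ge0$ at $t=0$ when $k<q$. Downward induction on $k$ shows that all these functions remain nonnegative. Admissible motions are therefore safe, and

$$t\mapsto e^{\alpha t}|z_i(t)-z_j(t)|^2\quad\text{is nondecreasing for all }i\ne j.\tag{3}$$

### 2.2 Optimal Control with Delayed Information

Let $\Gamma(x)$ be the set of $H^q$ paths that start at rest from $x$ and satisfy $h_o\ge0$ for all obstacles. Let $\nu$ be the law of the task.

**Definition 2 (Delayed value).** For $\tau\in[0,T]$, a *$\tau$-plan* at $x$ is a finite family $\gamma_0,\dots,\gamma_{K-1}\in\Gamma(x)$ whose members agree on $[0,\tau]$. Its cost is $\int\min_cJ(\gamma_c,y)\,\nu(dy)$. We write $U_\tau(x)$ for the infimum of this cost over all $\tau$-plans at $x$.

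Thus a lone agent follows one path until time $\tau$, learns $y$, and then picks a continuation. The value $U_0$ corresponds to full information. The value $U_T$ corresponds to never learning the task.

## 3 End-to-End Training with Pairwise Safety Filters in the Many-Agent Limit

Define

$$V_N:=\inf\Big\{\frac1N\sum_iJ(z_i,y_i):\ (z_i)\text{ admissible}\Big\}.$$

Every finite-energy rollout through an exactly solved, continuous-time filter is admissible. Hence $V_N$ bounds its cost from below, whatever the architecture or training method. Conversely, the filter leaves an admissible control unchanged. So $V_N$ is the optimal value of the training problem when the nominal control is unrestricted. We write $V_N^{\rm safe}\le V_N$ for the value of (1).

### 3.1 Assumptions

A *cell of side $s$* is a cube $g+[0,s)^d$ with $g\in s\mathbb Z^d$. We write $[x]_s$ for the corner $g$ of the cell containing $x$. Points are *$\ell$-separated* if their mutual distances are at least $\ell$.

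**Assumption 3 (Costs and obstacles).** The numbers $d\ge2$, $q\ge1$ and $T>0$ are fixed. Tasks lie in a compact metric space $\mathcal Y$, and $\Phi:C^{q-1}([0,T];\mathbb R^d)\times\mathcal Y\to[0,\infty)$ is continuous. There are finitely many obstacles $\{h_o\le0\}$, possibly none. They are compact and disjoint, each $h_o$ is smooth, and $\nabla h_o\ne0$ on $\{h_o=0\}$.

**Assumption 4 (Dilute, spread-out swarm).** We have $Nr_N^d\to0$. The starts $x_i$, which may depend on $N$, satisfy $|x_i-x_j|>r_N$ and lie in a fixed compact set $\Omega$ disjoint from the obstacles. Their empirical measures converge weakly to $\mu$. For a fixed $C_0$, no cell of side $s_N:=N^{-1/d}\log N$ contains more than $C_0(\log N)^d$ starts.

The last condition holds for $\kappa N^{-1/d}$-separated starts with any fixed $\kappa>0$. It implies that $\mu$ has a bounded density.

**Assumption 5 (Individual tasks).** The starts are deterministic, and $y_1,y_2,\dots$ are independent with law $\nu$.

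Since $\Phi$ may depend on $\gamma(0)$, this includes targets that depend on the start, such as $x_i+y_i$.

### 3.2 Convergence Results

Set

$$\tau_N:=\frac{2\log N}{d(d-1)\,\alpha_N},\qquad \mathcal V(\tau):=\int U_\tau\,d\mu.$$

We first show that neighbors cannot part before time $\tau_N$, then that they can be fully sorted just after it, and finally deduce the limit. All proofs are in the Appendix.

**Theorem 6 (Cohesion).** *Let $z_i\in H^1([0,T];\mathbb R^d)$ have distinct starts and satisfy (3). Fix $t\in[0,T]$, $s\in(0,1]$ and an integer $R\ge1$. All but at most*
$$C(d,R)\,\big(e^{\alpha t/2}/s\big)^{d-1}$$
*cells $Q$ of side $s$ have the following property. If an agent that starts in $Q$ lies in $[-R,R]^d$ at time $t$, then every agent that starts in $Q$ is within $\sqrt d/R$ of it at that time.*

This bound uses only (3), so it applies to any vehicle dynamics whose filter enforces (3). Under Assumption 4 with $s=s_N$, the fraction of agents in exceptional cells is at most

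$$Cs_Ne^{(d-1)\alpha_Nt/2}=C\,N^{-(1-t/\tau_N)/d}\log N.\tag{4}$$

The next theorem shows that the time $\tau_N$ in (4) is sharp.

**Theorem 7 (Sorting).** *Suppose $\tau_N\to\tau<\infty$ and $\ell_N=N^{-1/d+o(1)}$. Fix $K\ge1$ and $t_0>0$, and put*
$$\eta:=\frac1{40K},\qquad o_c:=\frac{c}{4K}\,e_d\quad(0\le c<K).$$
*There are $C,c_0>0$ such that the following holds for all large $N$. Any $\ell_N$-separated points of $[0,1)^d$, with any colors $c_i\in\{0,\dots,K-1\}$, can be moved along $C^q$ paths $\zeta_i$ on $[0,\tau+t_0]$ with*
$$\|\zeta_i\|_{C^q}\le C,\qquad \mathcal L|\zeta_i-\zeta_j|^2\ge c_0\alpha_N^q\ell_N^2\quad(i\neq j),\qquad|\zeta_i(\tau+t_0)-o_{c_i}|\le\eta.$$
*Derivatives of orders $1,\dots,q$ vanish at both ends. Each path depends only on its own starting point and color.*

Our main result follows from these two theorems.

**Theorem 8 (Convergence).** *Let Assumptions 3–5 hold, and let $N\to\infty$ along a sequence with $\min(\tau_N,T)\to\tau$.*

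1. *Almost surely, $\liminf V_N\ge\mathcal V(\tau)$.*
2. *If $\alpha_N\to\infty$, which is automatic when $\tau<T$, then almost surely $V_N\to\mathcal V(\tau)$.*
3. *Suppose $\alpha_N\to\infty$ and the starts are $\kappa N^{-1/d}$-separated for a fixed $\kappa>0$. For every $\epsilon>0$ and all large $N$, there are admissible motions with controls $u_i(t)=\pi_N(t,z_i(t),y_i)$ whose costs almost surely have upper limit at most $\mathcal V(\tau)+\epsilon$. The same law $\pi_N$ gives an admissible motion for all such starts in $\Omega$ and all tasks.*

Bounded gains give $\tau=T$ in part 1. In that regime, knowledge of the individual tasks cannot bring the limiting cost below that of an agent who never learns its task.

## 4 Closed-Form Results

**Corollary 9 (Price of the safety layer).** *Under Assumptions 3–5, $V_N^{\rm safe}\to\mathcal V(0)$ almost surely. In the setting of Theorem 8(2), the price $V_N-V_N^{\rm safe}$ therefore tends to $\mathcal V(\tau)-\mathcal V(0)$.*

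*Suppose further that there are no obstacles, $\mathcal Y\subset\mathbb R^d$, and $\Phi=\frac\omega2|\gamma(T)-y|^2$ with $\omega>0$. Let $\bar y$ be the mean of $\nu$, let $\operatorname{Var}\nu=\int|y-\bar y|^2d\nu$, and put $W(t)=t^{2q-1}/\big((2q-1)((q-1)!)^2\big)$. Then*

$$\mathcal V(\tau)=\frac{\omega\int|x-\bar y|^2\,d\mu}{2(1+\omega W(T))}+\frac{\omega\operatorname{Var}\nu}{2(1+\omega W(T-\tau))}.\tag{5}$$

*If $\operatorname{Var}\nu>0$, the price tends to zero if and only if $\alpha_N/\log N\to\infty$.*

At a fixed gain, the limiting cost is at least $\frac\omega2\operatorname{Var}\nu$, whereas $\mathcal V(0)$ stays bounded as $\omega\to\infty$. The ratio between the filtered optimum and the safe optimum can thus be arbitrarily large.

## 5 Conclusion

For dilute swarms of integrators with independent tasks, a pairwise CBF layer of diverging gain costs exactly as much as withholding each task for a time $\tau_N$. This delay is $\log N/\alpha_N$ in the plane and $\log N/(3\alpha_N)$ in space. Training cannot remove it, and a policy that anticipates the filter needs to lose nothing more.

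# Appendix

## A Related Work

Pairwise CBF filters are a standard tool for multi-robot safety (Wang, Ames and Egerstedt 2017). Li et al. (2026) make training through CBF filters practical in high dimensions and study convergence to stationary points. Our results concern the optimal value of such training. Barriers on densities (Wu Fung and Nurbekyan 2024; Nurbekyan and Wu Fung 2026; Gao et al. 2026) avoid the quadratic number of pairwise constraints, whereas we keep all of them. Cesaroni and Cirant (2020) derive a mean-field limit under hard distance constraints in one dimension, and Cui et al. (2022) combine learned mean-field control with collision avoidance.

For planar vehicles with a speed-dependent safety distance, Sharma et al. (2005) show that random transfer problems take time $\Theta(\sqrt N)$. Spieser, Dimarogonas and Frazzoli (2010) reduce this to order $\log N$ under a less conservative, cooperative conflict model. The observation that cooperation can make the scaling logarithmic is theirs. To our knowledge, the sharp constant for CBF layers, the limiting optimal cost and its description as an information delay are new.

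Our proofs borrow several ideas. Logarithmic lower bounds on rearrangement time are familiar from fluid mixing (Bressan 2003; Crippa and De Lellis 2008). The passage between monotone and nonexpansive maps is due to Minty (1962). Unfolding a configuration while avoiding contraction is inspired by the expansive motions of Connelly, Demaine and Rote (2003). Turpin, Michael and Kumar (2014) use the monotonicity of optimal assignments to avoid collisions.

## B Proof of Cohesion

We use Kirszbraun's theorem (1934): a Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant.

**Lemma 10 (Backward map).** *Under the hypotheses of Theorem 6, there is a homeomorphism $Y$ of $\mathbb R^d$, Lipschitz with constant $\Lambda:=2e^{\alpha t/2}$, such that $Y(z_i(t))=z_i(0)$ for all $i$.*

*Proof.* We may assume $t>0$. Put $\tilde z_i(t')=2^{t'/t}e^{\alpha t'/2}z_i(t')$, and divide $[0,t]$ into intervals $I=[t',t'+\Delta]$ of equal length. Let $a$ and $b$ be the values of $\tilde z_i-\tilde z_j$ at the left and right ends of $I$. By (3) and the Cauchy–Schwarz inequality,

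$$|b|^2-|a|^2\ge\frac\Delta t|z_i(0)-z_j(0)|^2,\qquad |b-a|^2\le\Delta\int_I|\dot{\tilde z}_i-\dot{\tilde z}_j|^2=o(\Delta),$$

uniformly in $I$ and in the finitely many pairs. For small $\Delta$ it follows that

$$|b|^2-|2a-b|^2=2\big(|b|^2-|a|^2-|b-a|^2\big)>0.$$

Hence $\tilde z_i(t'+\Delta)\mapsto2\tilde z_i(t')-\tilde z_i(t'+\Delta)$ has Lipschitz constant less than $1$. Extend it to a strict contraction $E$ of $\mathbb R^d$.

The map $\frac12(\mathrm{id}+E)$ is $1$-Lipschitz and sends $\tilde z_i(t'+\Delta)$ to $\tilde z_i(t')$. It is a homeomorphism by Banach's fixed-point theorem. To obtain $Y$, first dilate by $\Lambda$ and then apply these maps from the last interval to the first. ∎

### Proof of Theorem 6

Tile $[-R,R]^d$ by cubes of side $1/R$, and let $\Sigma$ be the union of their boundaries. Since $s/\Lambda\le1$, we can cover $\Sigma$ by $C(d,R)(\Lambda/s)^{d-1}$ sets of diameter at most $s/\Lambda$. The image of each under $Y$ meets at most $3^d$ cells of side $s$. Call a cell exceptional if it meets $Y(\Sigma)$. The number of these obeys the stated bound.

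For any other cell $Q$, the set $Y^{-1}(Q)$ is connected and disjoint from $\Sigma$. It contains $z_i(t)$ for every agent that starts in $Q$. If it meets $[-R,R]^d$, it lies in a single cube of the tiling. ∎

## C Proof of Sorting

Sorting proceeds in rounds. Each round spends almost all its time on one contraction by a large factor $\lambda$, and it enlarges the single-color groups by the linear factor $\lambda^{d-1}$.

### C.1 Elementary Moves

A *move* translates each point of a configuration along a straight segment, with a common time profile. For a pair of points, let $a$ and $b$ be their difference before and after the move, and let $v=b-a$. For $\kappa\in(0,1]$, the move is a *$\kappa$-step for the pair* if

$$\langle a,b\rangle\ge\kappa|a|^2.$$

It is a *$\kappa$-step* if this holds for all pairs. In that case $\langle a,a+\sigma v\rangle\ge\kappa|a|^2$, and hence $|a+\sigma v|\ge\kappa|a|$, for all $\sigma\in[0,1]$.

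**Lemma 11 (Four kinds of steps).**

*(a) If $|v|\le|a|/2$, the move is a $\frac12$-step for the pair.*

*(b) Let $g_i\in S\mathbb Z^d$, let all $p_i$ lie in one axis-parallel cube of side $S$, and let $\rho\in(0,1]$. Then $g_i+p_i\to g_i+\rho p_i$ is a $\rho$-step.*

*(c) Let $S$ be a positive integer and $\ell>0$. Any configuration of at most $S^d$ points can be made $\ell$-separated by a $1$-step that displaces each point by at most $\sqrt d\,S\ell$.*

*(d) Let $\varepsilon\in(0,\frac12)$ and $B\ge1$. A move can be cut, at parameters depending only on $\varepsilon$ and $B$, into at most $2+\log B/\log\frac1{2\varepsilon}$ pieces. Each piece is a $\frac12$-step for every pair with*

$$\langle a,v\rangle\ge-\varepsilon|a||v|,\qquad|v|\le B|a|.\tag{6}$$

*Proof.* Part (a) is immediate.

For (b), put $G=g_i-g_j$. In each coordinate, $a_kG_k\ge|G_k|(|G_k|-S)\ge0$. Since $b=\rho a+(1-\rho)G$, the claim follows.

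For (c), given points $X_i$, choose distinct $n_i\in\{0,\dots,S-1\}^d$ that maximize $\sum_i\langle X_i,n_i\rangle$. Exchanging two of them shows that $\langle X_i-X_j,n_i-n_j\rangle\ge0$. The move $X_i\to X_i+\ell n_i$ therefore has $\langle a,v\rangle\ge0$ and $|b|\ge|v|\ge\ell$.

For (d), cut at $\sigma_0=0$ and $\sigma_k=\min\{1,B^{-1}(2\varepsilon)^{1-k}\}$ for $k\geq1$. The first piece satisfies $\langle a,\sigma_1v\rangle\ge-\varepsilon|a|^2$. On a later piece $[\sigma,\sigma']$ we have $\varepsilon\sigma'\le\sigma/2$, so

$$\langle a+\sigma v,(\sigma'-\sigma)v\rangle\ge-\tfrac12\sigma|a||v|\ge-\tfrac12|a+\sigma v|^2.$$

The last inequality uses $|a+\sigma v|^2\ge(2-2\varepsilon)\sigma|a||v|$. ∎

Let $\chi(t)$ be the multiple of $\int_0^t\sigma^q(1-\sigma)^qd\sigma$ with $\chi(1)=1$. We execute a move in time $\Delta$ with the profile $\sigma(t)=\chi(t/\Delta)$. Its derivatives of orders $1,\dots,q$ vanish at both ends, so consecutive moves join to form $C^q$ paths.

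**Lemma 12 (A step takes time $O(1/\alpha)$).** *There is $C(q,\kappa)$ such that, during a $\kappa$-step of duration $\Delta\ge C(q,\kappa)/\alpha$, every squared distance $D$ satisfies $\mathcal LD\ge\frac12\alpha^qD$. If $\kappa=1$, then also $\mathcal LD\ge\alpha^qD(0)$.*

*Proof.* For $f\in\{\chi,\chi^2\}$ and $1\le k\le q$ we have $f^{(k)}\ge-Cf$ on $[0,1]$. Indeed, these derivatives are nonnegative near $0$, and $f$ is bounded away from zero elsewhere. Write

$$D=|a|^2-2(1-\kappa)|a|^2\sigma+F,\qquad F:=2\big(\langle a,v\rangle+(1-\kappa)|a|^2\big)\sigma+|v|^2\sigma^2.$$

Both coefficients in $F$ are nonnegative, so $F^{(k)}\ge-C\Delta^{-k}F$. Moreover $F\le D+|a|^2$ and $|a|^2\le D/\kappa^2$. Hence $D^{(k)}\ge-C'\Delta^{-k}D$ for $1\le k\le q$, with $C'$ depending only on $q$ and $\kappa$.

Expanding $\mathcal LD=\sum_k\binom qk\alpha^{q-k}D^{(k)}$ gives the first claim when $\alpha\Delta$ is large. The same expansion gives $\mathcal LF\ge0$, which proves the second claim. ∎

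Contraction by a large factor needs a sharper estimate, since it determines the constant in $\tau_N$.

**Lemma 13 (Squeeze).** *There is $\rho_0=\rho_0(q)\in(0,\frac12]$ with the following property. Let $\varepsilon\in(0,\frac1{10}]$, let $\lambda\ge\lambda_0(q,\varepsilon)$, and let*
$$\Delta\ge\frac{2\log\lambda}{(1-2\varepsilon)\alpha}.$$
*There is a smooth nonincreasing $\phi:[0,\Delta]\to[1/\lambda,1]$, equal to $1$ near $0$ and to $1/\lambda$ near $\Delta$, with $|\phi^{(k)}|\le C(q,\varepsilon,\lambda)\Delta^{-k}$ for $k\le q$, such that*
$$D=|G+\phi p|^2\quad\text{satisfies}\quad\mathcal LD\ge\tfrac12\varepsilon^q\alpha^qD$$
*whenever $G=0$ or $|p|\le\rho_0|G|$.*

*Proof.* Choose a smooth nondecreasing $\psi$ from $[0,1]$ onto $[0,1]$, constant near both ends, with $\psi'\le1+\varepsilon$. Put $\beta(t)=2\psi(t/\Delta)\log\lambda$ and $\phi=e^{-\beta/2}$. Then

$$0\le\dot\beta\le(1-\varepsilon)\alpha,\qquad|\beta^{(k)}|\le C(q,\varepsilon)\alpha^k/\log\lambda\quad(2\le k\le q).$$

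It follows that

$$\mathcal Le^{-\beta}=e^{-\beta}\big[(\alpha-\dot\beta)^q+O_{q,\varepsilon}(\alpha^q/\log\lambda)\big],$$

which settles the case $G=0$ for large $\lambda$.

The same bounds give $|\phi^{(k)}|\le\alpha^k$ for $k\le q$ and large $\lambda$. If $|p|\le\rho_0|G|$, then $D\ge|G|^2/4$ and $|D^{(k)}|\le C(q)\rho_0\alpha^k|G|^2$ for $1\le k\le q$. A small $\rho_0(q)$ gives $\mathcal LD\ge\frac12\alpha^qD$. ∎

A *squeeze* is a motion $g_i+\phi(t)p_i$ in which every pair falls under one of these two cases. We take $\lambda\ge3$, so a squeeze reduces distances by a factor of at most $\lambda$.

### C.2 One Round

Fix $\varepsilon\in(0,\frac1{10}]$ and set $\rho=\min\{\eta\varepsilon/(6d),\,\rho_0/\sqrt d\}$. Let $\lambda$ be an integer, large in terms of $d,q,K,\varepsilon$, and put $M=\lambda^{d-1}$.

A *token* is a pair $(n,c)$ with $n\in\{0,\dots,M^j-1\}^d$ and $c\in\{0,\dots,K-1\}$. We move all tokens, whether or not an agent follows them. This makes the motion independent of the actual coloring.

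A configuration of tokens is *$s$-sorted* if it is $\eta/(2\sqrt d)$-separated and each token $(n,c)$ lies within $\eta s$ of $[n]_s+s\,o_c$.

**Lemma 14 (Round).** *Let $s\in\{1,M,\dots,M^{j-1}\}$ and $S=Ms$. Every $s$-sorted configuration can be carried to an $S$-sorted one by one $\rho$-step, one squeeze, and at most*
$$4d+\frac{d(d+1)\log\lambda}{\log(1/(2\varepsilon))}$$
*further $\frac14$-steps. Token $(n,c)$ stays within $\sqrt d\,S$ of $[n]_S$.*

*Proof.* Tokens with the same $g=[n]_S$ form a *block*. Write the initial position of a token as $g+p$. Then $p\in[-\eta s,S-s/2]^d$, a cube of side less than $S$.

Define the *layer* of the token as $m=([n]_s-g)_d/s\in\{0,\dots,M-1\}$. Let $m_1,\dots,m_{d-1}$ be its base-$\lambda$ digits, most significant first, and put $m_d=c$. The height $p_d$ is within $\eta s$ of $s(m+c/(4K))$. Consequently,

$$(m_1,\dots,m_d)>(m_1',\dots,m_d')\text{ lexicographically}\quad\Longrightarrow\quad p_d-p_d'\ge8\eta s.\tag{7}$$

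**Step 1 (Contraction).** Move $g+p$ to $g+\rho p$, which is a $\rho$-step by Lemma 11(b). Then pass to $g+(\rho/\lambda)p$ by a squeeze. This is allowed because $\rho|p-p'|\le\rho\sqrt dS\le\rho_0|g-g'|$ for different blocks.

**Step 2 (Unfolding).** Write positions as $g+(\rho/\lambda)P$, and put

$$A=\frac{2\sqrt d\,S}\varepsilon,\qquad P^k=p+A\sum_{l\le k}m_le_l\quad(0\le k\le d-1).$$

For $k=1,\dots,d-1$ in order, make one *lift* and two *turns*:

$$P^{k-1}\ \longrightarrow\ P^{k-1}+Am_ke_d\ \longrightarrow\ P^{k-1}+Am_k(e_d+e_k)\ \longrightarrow\ P^k.$$

The $M$ layers now lie side by side. Separate the colors by a $d$-th lift,

$$P^{d-1}\ \longrightarrow\ P^{d-1}+(\lambda S/\rho)\,o_c.$$

Consider two tokens in the same block. The definition of a step is scale invariant, so we may work with $P$. Note that $|p-p'|\le\varepsilon A/2\le A/20$.

*Lifts.* In lift $k$, the vector $v$ is a positive multiple of $(m_k-m_k')e_d$. Suppose $v\ne0$.

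- If the first $k-1$ digits agree, then $a=p-p'$. By (7), $\langle a,v\rangle\ge0$ and $|a|\ge8\eta s$.
- Otherwise $|a|\ge A/2$, while $|a_d|=|p_d-p_d'|\le\varepsilon|a|$.

In both cases $|v|\le\max\{A\lambda,\lambda S/\rho\}$, so $|v|/|a|\le C(d,q,K,\varepsilon)\lambda^d\le\lambda^{d+1}$. Thus (6) holds with $B=\lambda^{d+1}$. We cut each lift into $\frac12$-steps by Lemma 11(d).

*Turns.* If the first $k$ digits agree, then $v=0$. Otherwise $a=Aa^0+p-p'$ and $b=Ab^0+p-p'$, where $a^0$ is a nonzero integer vector. In either turn, $\langle a^0,b^0\rangle\ge\frac12|a^0|^2$ and $|b^0|\le2|a^0|$. Hence

$$\langle a,b\rangle\ge\Big(\frac12-\frac3{20}\Big)A^2|a^0|^2\ge\frac14\Big(\frac{21}{20}\Big)^2A^2|a^0|^2\ge\frac14|a|^2.$$

Before the last lift we always have $|P|\le\sqrt dS+\sqrt dA\lambda\le3d\lambda S/\varepsilon$. By the choice of $\rho$, each token is then within $\eta S/2$ of $g$. After the last lift, it is within $\eta S/2$ of $g+So_c$.

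**Step 3 (Restoring the spacing).** A block contains $S^d$ tokens of each color. Apply Lemma 11(c) to each such group with $\ell=\eta/(2\sqrt d)$. Each token moves by at most $\eta S/2$. For different colors in one block, $|a|\ge9\eta S$ and $|v|\le\eta S$, so Lemma 11(a) applies.

**Step 4 (Different blocks).** During Steps 2 and 3, every token stays within $\eta S$ of the segment $g+[0,S/4]e_d$. Tokens in different blocks are therefore at least $S/2$ apart. Their relative displacement in any one move is at most $S/4$, so Lemma 11(a) applies to them too.

The final configuration is $S$-sorted. Counting $d$ subdivided lifts, $2(d-1)$ turns and the move in Step 3 gives the stated number of steps. ∎

### Proof of Theorem 7

**Choice of constants.** Fix $\epsilon'>0$ with $\epsilon'\tau<t_0/2$. By Lemmas 12–14, the minimal durations required in one round add up to at most

$$\frac1\alpha\left[\frac{2\log\lambda}{1-2\varepsilon}+C(q,\rho)+C(q,\tfrac14)\Big(4d+\frac{d(d+1)\log\lambda}{\log(1/(2\varepsilon))}\Big)\right].$$

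Choose $\varepsilon$ small, which fixes $\rho$, and then choose $\lambda$ large. The sum is then at most $(1+\epsilon')\,2\log\lambda/\alpha$. These choices do not depend on $N$.

**The motion.** Let $j$ be the least integer with $M^j\ell_N\ge4\sqrt d$, and measure lengths in units of $M^{-j}$. Move a point of color $c$ in the unit cell with corner $n$ to $n+o_c$. Each point stays in its cell, so this is a $\frac12$-step by Lemma 11(a). Distinct points receive distinct tokens.

The configuration of all positions $n+o_c$ is $1$-sorted. Apply $j$ rounds, with each point following its token. In the original units, a point of color $c$ ends within $\eta$ of $o_c$.

**Duration.** Since $j=(1+o(1))\log N/(d(d-1)\log\lambda)$, the minimal durations total at most

$$(1+\epsilon')\frac{2j\log\lambda}{\alpha_N}+O(1/\alpha_N)=(1+\epsilon')\tau+o(1).$$

Let $\bar S\le1$ be the block side of a round in the original units, and put $\bar S=M^{-j}$ for the initial move. Give each move or squeeze its minimal duration plus $\epsilon''\bar S^{1/q}$. The number of moves per round is bounded, and the values $\bar S$ form a geometric sequence. A small $\epsilon''>0$, independent of $N$, therefore adds at most $t_0/2$. The points rest for any remaining time.

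**Bounds.** Displacements in a round are $O(\bar S)$. The $k$-th derivatives are thus $O(\bar S^{1-k/q})$, which is bounded for $k\le q$.

At the start of each round, distances are at least $\eta M^{-j}/(2\sqrt d)$, which is at least a fixed multiple of $\ell_N$. Within the round they shrink by a bounded factor. Lemmas 12 and 13 now give $\mathcal LD\ge c_0\alpha_N^q\ell_N^2$. ∎

## D Proof of Convergence

### D.1 Approximation of Plans

A *template* is a finite family of smooth paths from the origin that, for some $\epsilon>0$, are constant on $[0,\epsilon]$ and agree on $[0,\min(\tau+\epsilon,T)]$. Choose templates $\Pi_1,\Pi_2,\dots$ that are $H^q$-dense among templates of each size. Let $\Pi_1$ consist of the constant path.

For $x$ outside the obstacles, let $f_m(x)$ be the least cost among those plans $x+\Pi_k$, $k\le m$, whose paths do not touch an obstacle.

**Lemma 15.** *Outside the obstacles, each $f_m$ is upper semicontinuous, $f_1$ is continuous, and $f_m\downarrow U_\tau$. In particular, $U_\tau$ is Borel and bounded on $\Omega$.*

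*Proof.* Since $\mathcal Y$ is compact, the cost of a plan is continuous in the $H^q$ norm of its paths. Not touching the obstacles is an open condition. This gives the continuity statements. Clearly $f_m\ge U_\tau$.

It remains to approximate a $\tau$-plan at $x$ by translated templates that do not touch the obstacles. Choose a smooth, compactly supported vector field $X$ that vanishes near $x$ and equals $\nabla h_o$ near each $\{h_o=0\}$. For small $\delta>0$, the paths $\gamma_c+\delta X(\gamma_c)$ form a $\tau$-plan on which every $h_o$ is positive. They converge to $\gamma_c$ in $H^q$ as $\delta\to0$.

Extend these paths by the constant $x$ to negative times. This preserves local $H^q$ regularity because they start at rest. Convolve them with a mollifier supported in $[\epsilon,2\epsilon]$. The result is a translated template, and it converges in $H^q$ as $\epsilon\to0$. ∎

### D.2 Proof of Theorem 8(1)

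**Step 1 (Tasks are mixed within cells).** Let $Q$ range over the occupied cells of side $s_N$, and let $n_Q$ be the number of starts in $Q$. There are $O(N/(\log N)^d)$ such cells. For $\varphi\in C(\mathcal Y)$, put

$$E_N(\varphi)=\frac1N\sum_Q\Big|\sum_{x_i\in Q}\Big(\varphi(y_i)-\int\varphi\,d\nu\Big)\Big|.$$

Its mean is at most $\|\varphi\|_\infty N^{-1}\sum_Q\sqrt{n_Q}=O((\log N)^{-d/2})$. Changing one task changes it by at most $2\|\varphi\|_\infty/N$. McDiarmid's inequality and the Borel–Cantelli lemma show that, almost surely, $E_N(\varphi)\to0$ for all $\varphi$ in a countable dense set. Fix such an outcome.

**Step 2 (Compactness).** Staying at rest is admissible, so $V_N$ is bounded. Along a subsequence, choose admissible motions whose costs tend to $\liminf V_N$.

Let $\mathcal X=C^{q-1}([0,T];\mathbb R^d)\times\mathcal Y$, and set $J=+\infty$ for paths outside $\bigcup_{x\in\Omega}\Gamma(x)$. The embedding $H^q\subset C^{q-1}$ is compact and the energy is weakly lower semicontinuous. Hence $J$ is lower semicontinuous on $\mathcal X$ with compact sublevel sets. By Prokhorov's theorem, the same holds for $\mathcal J(P)=\int J\,dP$ on the space of probability measures on $\mathcal X$. Define

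$$P_Q=\frac1{n_Q}\sum_{x_i\in Q}\delta_{(z_i,y_i)},\qquad\Theta_N=\sum_Q\frac{n_Q}N\,\delta_{P_Q}.$$

The cost of the motion equals $\int\mathcal J\,d\Theta_N$. Thus $(\Theta_N)$ is tight, and a subsequential weak limit $\Theta$ satisfies

$$\int\mathcal J\,d\Theta\le\liminf V_N.\tag{8}$$

**Step 3 (Structure of the limit).** The functional $P\mapsto|\int\varphi(y)\,dP-\int\varphi\,d\nu|$ is bounded and continuous, and its $\Theta_N$-integral is $E_N(\varphi)$. So $\Theta$-almost every $P$ has task marginal $\nu$.

The functional

$$O_t(P)=\iint\min\{1,|\gamma(t)-\gamma'(t)|\}\,dP\,dP$$

is also bounded and continuous. By the energy bound, the fraction of agents outside $[-R,R]^d$ at time $t$ is at most $C/R^2$ for large $R$. If $t<\tau$, the quantity (4) tends to zero. Theorem 6 then gives

$$\int O_t\,d\Theta\le\frac{\sqrt d}R+\frac C{R^2}.$$

Letting $R\to\infty$ shows that this integral vanishes. It also vanishes at $t=0$, since $s_N\to0$.

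Using rational times and continuity of paths, we conclude that $\Theta$-almost every $P$ is concentrated on paths with one common restriction to $[0,\tau]$. Call their common start $x(P)$. Testing with $P\mapsto\int\varphi(\gamma(0))\,dP$, for bounded continuous $\varphi$, shows that $x(P)$ has law $\mu$ under $\Theta$.

**Step 4 (Comparison with plans).** Fix such a $P$ with $\mathcal J(P)<\infty$. Choose $\gamma_0,\gamma_1,\dots$ that are $H^q$-dense among the paths in $\Gamma(x(P))$ with that common restriction. Then $J(\gamma,y)\ge\inf_cJ(\gamma_c,y)$ holds $P$-almost surely. By dominated convergence,

$$\mathcal J(P)\ge\lim_{K\to\infty}\int\min_{c<K}J(\gamma_c,y)\,\nu(dy)\ge U_\tau(x(P)).$$

Integrating against $\Theta$ and using (8) proves the claim. ∎

### D.3 Proof of Theorem 8(2) and 8(3)

Put

$$\ell_N=N^{-1/d}\max\{(Nr_N^d)^{1/(2d)},\,1/\log N\}.$$

Then $r_N=o(\ell_N)$, $\ell_N=o(N^{-1/d})$ and $\ell_N=N^{-1/d+o(1)}$. We use two sufficient conditions for (2) to hold for large $N$, with positive constants independent of $N$.

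- **(I)** A pair satisfies $\mathcal LD\ge c_0\alpha_N^q\ell_N^2$. This suffices because $\mathcal Lh_{ij}=\mathcal LD-\alpha_N^qr_N^2$.
- **(II)** A barrier satisfies $h\ge c_0$ and $\|h\|_{C^q}\le C$ along the motion. This suffices because $\alpha_N\to\infty$.

**Step 1 (Reference paths).** Fix $m$. By repeating paths, assume that $\Pi_1,\dots,\Pi_m$ all have $K$ members. Choose $t_0\in(0,T/3)$ so that their paths are constant on $[0,3t_0]$. If $\tau<T$, also require that $\tau+5t_0<T$ and that the members of each template agree on $[0,\tau+5t_0]$.

Fix a small $w\in(0,1)$, and consider the finitely many cells of side $w$ within distance $w$ of $\Omega$. For each corner $g$, let $(\gamma_{g,c})_{c<K}$ be a plan that attains $f_m(g)$.

Choose shifts $p_g$ with $|p_g|\le w/8$ such that no path $\gamma_{g,c}+p_g$ touches an obstacle and

$$\gamma_{g,c}(t)+p_g\ne\gamma_{g',c'}(t)+p_{g'}\qquad\text{for all }g\ne g',\ c,\ c',\ t.\tag{9}$$

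Almost all sufficiently small shifts work. Indeed, (9) excludes $p_g-p_{g'}$ from finitely many smooth curves, which are null sets because $d\ge2$.

**Step 2 (Forming clusters).** Let $\delta\in(0,w/2]$ be a constant to be fixed below. Make three moves, each of duration $t_0$.

1. Make the starts $\ell_N$-separated by Lemma 11(c), with $S=\lceil N^{1/d}\rceil$. The displacements tend to zero. The pairwise constraints hold by the last claim of Lemma 12. Call the new positions $x_i'$, and put $g(i)=[x_i']_w$.
2. Shrink each cell about its corner by the factor $\delta/w$. This is a $(\delta/w)$-step by Lemma 11(b).
3. Translate the cluster of cell $g$ by $p_g$. This is a $\frac12$-step by Lemma 11(a).

The last two moves satisfy (I) by Lemma 12. All agents stay within $O(w)$ of $\Omega$, so the obstacle barriers satisfy (II).

Give agent $i$ the first color $c(i)$ that minimizes $J(\gamma_{g(i),c},y_i)$. For $t\ge3t_0$, set

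$$z_i(t)=\gamma_{g(i),c(i)}(t)+p_{g(i)}+\delta\,\zeta_i(t),\qquad\zeta_i(3t_0)=\frac{x_i'-g(i)}w.$$

Within each cluster, the points $\zeta_i(3t_0)\in[0,1)^d$ are $\ell_N$-separated.

**Step 3 (Pairs in one cluster).** If $\tau=T$, all reference paths of a cluster coincide. We keep $\zeta_i$ constant, and (I) holds.

Suppose $\tau<T$. On $[3t_0,\tau+4t_0]$, let the $\zeta_i$ of each cluster follow the motion of Theorem 7. The reference paths of the cluster agree during this time, so (I) holds.

By the null-set argument used for (9), choose $o_{g,c}$ within $\eta$ of $o_c$ such that

$$\gamma_{g,c}(t)+\delta o_{g,c}\ne\gamma_{g,c'}(t)+\delta o_{g,c'}\qquad\text{for all }c\ne c',\ t.\tag{10}$$

On $[\tau+4t_0,\tau+5t_0]$, make the move $\zeta_i\to o_{g,c}+\delta'(\zeta_i-o_c)$, where $(g,c)=(g(i),c(i))$ and $\delta'\in(0,\frac12]$. For equal colors this is a $\delta'$-step. For different colors, $|a|\ge8\eta$ and $|v|\le4\eta$. Hence (I) holds again.

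Afterwards keep $\zeta_i$ constant. Agents of equal color keep their distance and satisfy (I). By (10), agents of different colors satisfy (II) if $\delta'$ is small enough.

**Step 4 (All other constraints).** We have $\|\zeta_i\|_{C^q}\le C$, with $C$ independent of $N$, $w$, $\delta$ and $\delta'$. Choose $\delta$ so that $3C\delta$ is smaller than every distance in (9) and every distance from a path $\gamma_{g,c}+p_g$ to the obstacles. Then choose $o_{g,c}$ and $\delta'$ as in Step 3.

For $t\ge3t_0$, all obstacle barriers and all pairs from different clusters now satisfy (II). The motion is therefore admissible for all large $N$, whatever the tasks.

**Step 5 (Cost).** For large $N$, we have $\|z_i-\gamma_{g(i),c(i)}\|_{C^q}\le C'w$ on $[0,T]$, with $C'$ independent of $N$ and $w$. The reference paths lie in a compact subset of $H^q$ that does not depend on $w$. Hence

$$J(z_i,y_i)\le\min_cJ(\gamma_{g(i),c},y_i)+\epsilon_m(w),\qquad\lim_{w\to0}\epsilon_m(w)=0.$$

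The minima on the right are independent and uniformly bounded, with means $f_m(g(i))$. The empirical measures of the $x_i'$ converge to $\mu$, which gives no mass to cell boundaries. Hoeffding's inequality and the Borel–Cantelli lemma give, almost surely,

$$\limsup_N\frac1N\sum_iJ(z_i,y_i)\le\int f_m([x]_w)\,\mu(dx)+\epsilon_m(w).$$

Let $w\to0$ along a sequence. By upper semicontinuity and Fatou's lemma, the right side has upper limit at most $\int f_m\,d\mu$. By Lemma 15, this decreases to $\mathcal V(\tau)$ as $m\to\infty$. Together with part 1, this proves part 2.

**Step 6 (Decentralization).** If the starts are $\kappa N^{-1/d}$-separated, they are already $\ell_N$-separated for large $N$. We then replace the first move of Step 2 by rest. The path of each agent becomes a fixed function $Z_N(t;x_i,y_i)$ of its own start and task, and the admissibility proof is uniform over all such starts and tasks.

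Fix $y$. The only move that can merge the paths $Z_N(\cdot\,;x,y)$ of two different starts is the initial move of Theorem 7. It merges them only at its end, and only if they receive the same token, after which their paths coincide. Hence $(t,Z_N(t;x,y),y)$ determines the control. This defines $\pi_N$. Taking $m$ large and then $w$ small proves part 3. ∎

### D.4 Proof of Corollary 9

For $\tau=0$, Section D.2 does not use (3), so it gives $\liminf V_N^{\rm safe}\ge\mathcal V(0)$. Theorem 8(2) with $\alpha_N=N$ gives the matching upper bound.

For (5), fix the path on $[0,\tau]$, and let $\hat z$ be the position it would reach at time $T$ with no further control. The least energy that shifts this endpoint by $\xi$ is $|\xi|^2/(2W(T-\tau))$, and no shift is possible when $\tau=T$. The optimal remaining cost for target $y$ is therefore

$$\frac{\omega|\hat z-y|^2}{2(1+\omega W(T-\tau))}.$$

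Finite plans approximate this uniformly on $\mathcal Y$. Averaging over $y$ replaces $|\hat z-y|^2$ by $|\hat z-\bar y|^2+\operatorname{Var}\nu$. The variance gives the second term of (5). What remains is the problem with known target $\bar y$ on $[0,T]$, which gives the first term.

If $\alpha_N/\log N\to\infty$, then $\tau=0$ and the price vanishes. Otherwise $\min(\tau_N,T)\to\tau>0$ along a subsequence. There the price has lower limit at least $\mathcal V(\tau)-\mathcal V(0)$, which is positive when $\operatorname{Var}\nu>0$. ∎

## E Final Discussion

**Origin of the constant.** Separating agents by their tasks requires an interface of area about $N^{1/d}$ through the initial cloud. Run backward in time, the filter lets lengths grow at rate $\alpha/2$, and so lets areas grow at rate $(d-1)\alpha/2$. Solving $e^{(d-1)\alpha t/2}=N^{1/d}$ gives $t=\tau_N$. Lemma 14 attains this rate because a single contraction makes room in all $d-1$ horizontal directions.

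**Role of the assumptions.** The condition $Nr_N^d\to0$ cannot be dropped. At a positive volume fraction, agents with a common target stay at a positive mean squared distance from it. Their cost then grows linearly in $\omega$, whereas (5) stays bounded. The condition $d\ge2$ is needed for agents to pass one another.

**Limitations and future work.** Theorem 8 concerns the optimal value in continuous time. We do not prove that a particular network represents the discontinuous law $\pi_N$, or that a particular training method finds it. The construction is asymptotic, and its constants are large. For bounded gains we prove only the lower bound. The exact limits at fixed gain and at positive volume fraction remain open.
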